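# The Cost of Depth in Multi-Layer Network Utility Maximization With Inexact Step Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how the convergence time of multi-layer network utility maximization (ML-NUM) grows with the number of layers $L$. Each constant step size may differ from its nominal value by a worst-case factor between $e^{-\delta}$ and $e^{\delta}$, where $0<\delta\le1$. Convergence time is measured by the cumulative relative error. For identical quadratic utilities on any tree, we prove that every choice of inner-loop lengths and layer-wise normalized step sizes needs time $\exp(\Omega(\sqrt{\delta L}))$. The cause is an oscillation that the step-size errors trap in the intermediate layers. Conversely, under curvature bounds and with an interior optimum, the algorithm with no inner loops and slowly tapered step sizes converges globally in time $L^{O(1)}\exp(O(\sqrt{\delta L}))$ for fixed conditioning. In the quadratic case, the logarithm of the best convergence time is therefore $\Theta(\ln L+\sqrt{\delta L})$.**

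***Index Terms*— Distributed computation, lower bounds, network resource allocation, time-scale separation.**

## I. Introduction

This paper concerns the limits of the ML-NUM algorithm of Karakoç, Scaglione, Nedić, and Reisslein [1]. ML-NUM extends price-based resource allocation [2], [3] to a hierarchy in which every intermediate agent adjusts a price and a budget by projected gradient steps. In [1], each layer is shown to converge linearly when the layers below it have converged. Error bounds are given for finite inner loops, and the convergence rate in that regime is left open [1, Sec. IV-C].

Inner loops at every layer cost time exponential in $L$. It is natural to ask whether shorter loops, other step sizes, or a sharper analysis can make the cost polynomial. A convergence theorem usually allows each step size to range over an interval. Such slack matters here, because suitable step sizes depend on the size and curvature of an agent's whole subtree, which may be known only approximately. We show that any fixed amount of slack rules out a polynomial bound, and we determine what replaces it.

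Related algorithms change the update rule. The hierarchical ADMM of [4] avoids nested loops and has a linear rate certified by a semidefinite program. The primal-dual method of [5] accommodates several update rates by extrapolation. We are not aware of an earlier superpolynomial lower bound for ML-NUM that covers all inner-loop lengths.

The closest mathematical results come from wave physics. Becker and Menegaki [6] show that a boundary-damped chain of $N$ identical oscillators has a spectral gap of order $N^{-3}$, and that a strong impurity or random disorder makes the gap exponentially small. Harrell and Svirsky [7] and Osting and Weinstein [8] study media that maximize the lifetime of a resonance. We borrow from this literature the idea of placing a cavity between two Bragg reflectors. Our problem differs in two ways. A designer first chooses an arbitrary nominal medium in order to defeat the trap, and different parts of the medium run at different rates.

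### A. Contributions

First, we prove a lower bound that holds for all inner-loop lengths and all layer-wise normalized step sizes (Theorem 1). Second, we construct step sizes that match it up to a constant factor in the exponent (Theorem 2). This result covers arbitrary trees, nonlinear demands, and active projections, under assumptions **a.1** and **a.2** below. The theorems are stated in Sec. III, the trap is constructed in Sec. IV, and three designs are compared in Sec. V.

The proofs are self-contained. The upper bound passes from a frequency-domain estimate to a time-domain estimate in the manner of [9]. The grouping of transfer matrices in Lemma 5 is reminiscent of arguments for canonical systems [10]. Geometric progressions with ratio $e^{-1/\sqrt n}$ appear in Newman's approximation of $|x|$ [11].

## II. Problem Formulation

There are $N$ users with increasing, strictly concave utilities, and the problem is

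$$\max_{x_s\in[m_s,M_s]}\ \sum_{s=1}^N U_s(x_s)\quad\text{s.t.}\quad\sum_{s=1}^N x_s\le R_{\rm tot}.\tag{1}$$

The users are the leaves of a tree with $L\ge3$ layers. They form layer 1, and the root forms layer $L$. Every agent $v$ above layer 1 has a price $\lambda_v$ and a budget $y_v$. The root's budget is fixed at $R_{\rm tot}$, and a user's budget is its best response to its parent's price. The other variables are updated by

$$\lambda_v\leftarrow\Big[\lambda_v+\gamma_v\Big(\sum_{c\text{ child of }v}y_c-y_v\Big)\Big],\qquad y_v\leftarrow\big[y_v+\gamma_v'(\lambda_v-\lambda_{{\rm parent}(v)})\big],\tag{2}$$

where $[\cdot]$ denotes projection onto the intervals specified in [1, Sec. III-C].

We arrange these variables in $n=2L-3$ *levels*. The prices of layer $\ell$ form level $2\ell-3$, and its budgets form level $2\ell-2$. Level $j$ is updated at the ticks divisible by its period $P_j$. Here $P_1=1$, and the integers $P_{j+1}/P_j$ are the inner-loop lengths $k_\ell,k'_\ell$ of [1].

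We execute [1, Algorithm 1] in the order in which it is listed. At each tick the users respond first. The levels that are due are then updated from the bottom up, each using the newest values.

## III. Convergence Time of the Distributed Algorithm

Let $\lambda^*$ be the optimal price. We make the following assumptions.

**a.1)** For each layer-2 agent $o$, the total demand $D_o$ of its users satisfies, on its price interval,
$$0<\frac{\alpha_o}{\kappa}\le\frac{D_o(\lambda^*)-D_o(\lambda)}{\lambda-\lambda^*}\le\alpha_o .$$

**a.2)** The optimal prices and budgets lie in the interiors of their projection intervals.

Assumption **a.1** follows from the curvature bounds in [1, Eq. (77)].

### A. Normalization

Let $w_v$ be the sum of the $\alpha_o$ in the subtree of $v$. The *errors* of $v$ are $\lambda_v-\lambda^*$ and $(y_v-y_v^*)/w_v$. Its *gains*, or normalized step sizes, are $w_v\gamma_v$ and $\gamma'_v/w_v$. By **a.2**, there are $r>0$ and $\chi\ge1$ such that the projection interval of every error contains $[-r,r]$ and lies in $[-\chi r,\chi r]$.

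We regard the errors $\xi_j$ and gains $g_j$ of level $j$ as functions on the layer-2 agents, constant on the subtrees of the corresponding layer. Inner products use probability weights proportional to $\alpha_o$. Let $E_j$ be the orthogonal projection that averages over these subtrees. Then (2) becomes

$$\xi_j\leftarrow[\xi_j+g_j(E_j\xi_{j-1}-\xi_{j+1})],\qquad \xi_0=-\varphi(\xi_1),\quad\xi_{n+1}=0,\tag{3}$$

where $1/\kappa\le\varphi(\xi_1)/\xi_1\le1$ pointwise. We write $\|\xi\|^2=\sum_{j=1}^n\|\xi_j\|^2$ and $\|\xi\|_\infty=\max_{1\le j\le n}\|\xi_j\|$.

A *design* consists of the periods and one nominal gain $\bar g_j>0$ for each level. Gains are *admissible* if they are constant in time and $e^{-\delta}\le g_j/\bar g_j\le e^\delta$ at every agent. The *convergence time* of a design is

$$T=\sup\ \sum_{t\ge t_0}\frac{\|\xi(t)\|_\infty}{\|\xi(t_0)\|_\infty},\tag{4}$$

where the supremum is over admissible gains, starting ticks $t_0$, and nonzero initial errors in the projection intervals.

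Any guarantee $\|\xi(t)\|_\infty\le C\Upsilon^{t-t_0}\|\xi(t_0)\|_\infty$ implies $T\le C/(1-\Upsilon)$. Thus $T$ accounts for both slow decay and overshoot.

### B. Lower Bound

The *reference instance* has $U_s(x)=3x-x^2/2$ on $[0,2]$ and $R_{\rm tot}=N$. Here $w_v$ is the number of users below $v$, all error intervals are $[-1,1]$, and $\kappa=\chi=1$.

**Theorem 1:** There is an absolute constant $c>0$ with the following property. For the reference instance on any tree, and for any $0<\delta\le1$, every design satisfies
$$T\ge\max\{n,\ e^{c\sqrt{\delta n}}\}.$$

*Proof:* See Sec. IV and Appendix A. ∎

If the fan-out is constant within each layer, the theorem covers every layer-wise choice of the nominal $\gamma_v,\gamma'_v$. If there is one agent in each layer above the users, it covers every choice of constant step sizes.

### C. Matching Upper Bound

**Theorem 2:** Let **a.1** and **a.2** hold, and let $1/n\le\delta\le1$. For a sufficiently large absolute constant $C$, put
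$$K=\max\{\kappa,\chi\},\qquad\Gamma=\big(ne^{\sqrt{\delta n}}\big)^C,\qquad h=\frac1{20\Gamma^4K}.$$
Consider the design $P_j=1$ and $\bar g_j=h\,e^{-\delta-j\sqrt{\delta/n}}$. For all admissible gains and all initial errors in the projection intervals,
$$\|\xi(t)\|^2\le\tau(1-1/\tau)^t\|\xi(0)\|^2,\qquad \tau=K^2n^{O(1)}e^{O(\sqrt{\delta n})}.$$

*Proof:* See Appendix B. ∎

**Corollary 1:** For the reference instance on any tree and $0<\delta\le1$, the infimum $T^*$ of $T$ over all designs satisfies
$$\ln T^*=\Theta\big(\ln L+\sqrt{\delta L}\big).$$
In particular, $T^*$ is polynomial in $L$ if and only if $\delta=O((\ln L)^2/L)$.

*Proof:* Theorem 1 gives the lower bound. Theorem 2, applied with tolerance $\max\{\delta,1/n\}$, gives $T^*\le2\sqrt n\,\tau^{3/2}$. ∎

## IV. Trapped Oscillations in the Intermediate Layers

Only the users damp the errors in (3). We show that three long stretches of levels that oscillate at comparable frequencies can be perturbed into a cavity between two reflectors. A fast design must therefore spread its levels over many frequency scales, and its slowest scale then limits it.

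### A. Reduction to a Linear Chain

Fix the reference instance and a design with $T<\infty$. Take gains and initial errors that are constant within each level. The errors then remain constant within each level.

If $\|\xi(t_0)\|_\infty<1/T$, all errors stay in $(-1,1)$, so no projection is active. Writing $\Delta\xi_j(t)=\xi_j(t)-\xi_j(t-1)$, we obtain

$$\Delta\xi_j(t)=g_j\mathbf 1_{\{P_j\mid t\}}\big(\xi_{j-1}(t)-\xi_{j+1}(t-1)\big),\tag{5}$$

with $\xi_0(t)=-\xi_1(t-1)$ and $\xi_{n+1}=0$. By scaling, the bound $T$ in (4) applies to every real trajectory of (5). Let $e_j$ denote the $j$th unit vector.

**Lemma 1:** We have $T\ge n$ and $T\ge P_n$. For $j<n$, all admissible gains satisfy $1/(2T)\le g_j\le T$.

*Proof:* Start from $\xi_j(0)=(-1)^j$. Only level $n$ has a nonzero gradient, and a change moves down by at most one level per tick. Hence $\xi_1(t)=-1$ for $t<n$, and $T\ge n$. Starting from $e_n$ gives $T\ge P_n$.

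Starting from $e_j$, we have $\xi_j(t)\to0$, so $1\le\sum_t|\Delta\xi_j(t)|\le2Tg_j$. Finally, starting from $e_{j+1}$ at tick $P_n-1$ gives $\xi_j(P_n)=-g_j$. ∎

Let $W=[a,b]\subset[2,n-1]$ be an interval of levels. A *closed solution* on $W$ is a complex sequence $z(t)$ that vanishes outside $W$ and satisfies (5) at the levels in $W$.

**Lemma 2:** Let $z$ be a closed solution that is bounded for $t\ge0$. Let $\xi$ solve (5) with $\xi(t_0)=e_p$, where $t_0\ge0$. Then

$$z_{p-1}(t_0)-z_{p+1}(t_0)=\sum_{t>t_0}\big[z_a(t-1)\Delta\xi_{a-1}(t)-z_b(t)\Delta\xi_{b+1}(t)\big].\tag{6}$$

Consequently,

$$\sup_{j,\,t\ge0}|z_j(t)|\le4T^2\sup_{t\ge0}\max\{|z_a(t)|,|z_b(t)|\}.\tag{7}$$

*Proof:* Let $\Omega=\sum_{j=1}^n\xi_j(z_{j-1}-z_{j+1})$, and update $\xi$ and $z$ together, one level at a time. An update at $j\in W$ changes $\Omega$ by
$$\Delta\xi_j(z_{j-1}-z_{j+1})-\Delta z_j(\xi_{j-1}-\xi_{j+1})=0.$$
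The updates at $a-1$ and $b+1$ change it by $-z_a(t-1)\Delta\xi_{a-1}(t)$ and $z_b(t)\Delta\xi_{b+1}(t)$, respectively. The other updates leave it unchanged. Since $\Omega\to0$, we get (6).

For (7), use $\sum_t|\Delta\xi_j(t)|\le2T$, and sum (6) over $p=j-1,j-3,\dots$ with $p\ge a-1$. There are at most $n\le T$ terms. ∎

On an interval of levels with a common period $P$, consider the *mode*

$$z_j(t)=\zeta^{\lfloor t/P\rfloor}\rho^{\,j}u_j,\qquad\zeta=-\rho^2,\quad\omega=\rho+\rho^{-1}.\tag{8}$$

Substitution shows that (5) is equivalent to

$$u_{j-1}+u_{j+1}=(\omega/g_j)\,u_j.\tag{9}$$

When $\zeta=e^{2i\phi}$, we choose the sign of $\rho$ so that $\omega=2|\sin\phi|$.

For an interval $I$, let $B_I$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{g_jg_{j+1}}$. A vector $u$ that vanishes outside $I$ solves (9) on $I$ exactly when $v_j=u_j/\sqrt{g_j}$ satisfies $B_Iv=\omega v$.

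### B. Blocks and Their Frequencies

From now on assume $\delta\ge1/n$, so that $3\le n\le T$ and $1/\delta\le T$. Put
$$\Lambda=\ln T,\qquad\varepsilon=\delta/2,\qquad m=2\lceil C_0\Lambda/\delta\rceil,$$
where $C_0$ is a sufficiently large absolute constant. All other constants in this section, including those in $O(\cdot)$, are independent of $C_0$. Gains of the form $\bar g_j/(1+\sigma_j)$ with $|\sigma_j|\le\varepsilon$ are admissible.

Divide the levels $2,\dots,n-1$ into consecutive *cells* of $6m$ levels, discarding any remainder. If all levels of a cell have the same period, its central $2m$ levels form a *block*. Each block consists of a lower and an upper *half* of $m$ levels.

For a half $I$, the spectrum of $B_I$ is symmetric about zero. We call its $m/2$ positive eigenvalues at the nominal gains the *frequencies* of $I$.

**Lemma 3:** Every frequency lies in $[T^{-2},2)$.

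*Proof:* The adjacency matrix of a path with an even number $m$ of vertices has least singular value $2\sin\frac{\pi}{2(m+1)}\ge\frac2{m+1}$. Together with Lemma 1, this gives the lower bound.

For the upper bound, use the gains $g=e^\delta\bar g$, and let $W=[a,b]$ be the cell containing $I$. Let $v$ be a unit eigenvector of $B_W$ with eigenvalue $\omega\ge2e^{\delta/2}$. Then $\omega=\rho+\rho^{-1}$ with $0<\rho\le e^{-\delta/2}$, and $u_j=\sqrt{g_j}v_j$ satisfies $|u_j|\le\sqrt T$.

Take $p\in W$ at distance at least $m$ from both ends. Apply (6) with $t_0=0$ to the mode (8) multiplied by $\rho^{-p}$. A change moves down by one level per period, so $\Delta\xi_{a-1}(t)=0$ unless $t-1\ge(p-a)P$. For such $t$, we have $|z_a(t-1)|\le\rho^{p-a}\sqrt T$. Also, $|z_b(t)|\le\rho^{b-p}\sqrt T$ for all $t\ge0$. Therefore
$$|u_{p-1}|\le\rho^2|u_{p+1}|+4T^{3/2}\rho^m.$$

Iterate this inequality $m/2$ times, starting from $p-1=j\in I$. Since $\rho^m\le T^{-C_0}$, we get $|v_j|\le T^{O(1)-C_0}$ on $I$. Now expand a unit vector supported on $I$ in the eigenvectors of $B_W$, and use $\|B_W\|\le2T$. This gives
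$$\|B_I\|\le2e^{\delta/2}+T^{O(1)-2C_0}<2e^\delta.$$
Returning to the nominal gains divides $B_I$ by $e^\delta$. ∎

Call a frequency $\mu$ of a half *crowded* if $[e^{-\varepsilon/2}\mu,\mu]$ contains at least three frequencies of that half. By Lemma 3, a half with no crowded frequency would have only $O(\Lambda/\delta)$ frequencies, which is impossible for large $C_0$.

The *pitch* $\nu$ of a block is the largest crowded frequency of either half. Above $\nu$, each half has at most two frequencies in any interval of logarithmic length $\varepsilon/2$. Hence each half has the following property:

**(S)** It has $O(\Lambda/\delta)$ frequencies above $\nu$, and $O(1/\delta)$ of these lie in any interval $[x,4x]$.

### C. Two Kinds of Reflectors

In this subsection we fix a half of a block with pitch $\nu$. We label its levels $1,\dots,m$ in either direction. The first lemma shows that most high frequencies are reflected without any perturbation.

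**Lemma 4:** Fix a constant $C_1$. Let $\omega>0$ be at distance at least $T^{-C_1}$ from the frequencies of the half. Let $u$ solve (9) with the nominal gains, $u_0=0$, and $u_1=1$. Then $|u_{m+1}|\ge T^{-O(1)}$. If also $\omega\ge2\nu$, then $|u_{m+1}|\ge e^{m/4}$.

*Proof:* With $v_j=u_j/\sqrt{\bar g_j}$, we have $(\omega-B_I)v=\sqrt{\bar g_m}\,u_{m+1}e_m$. The norm of the left side is at least $T^{-C_1}|v_1|$, which proves the first claim.

As a function of $\omega$, $u_{m+1}$ is a polynomial of degree $m$. Its roots are the eigenvalues of $B_I$, and its modulus at zero is 1. Thus
$$|u_{m+1}|=\prod_\mu|1-\omega^2/\mu^2|,$$
where $\mu$ runs over the frequencies. Suppose $\omega\ge2\nu$ and apply (S):

- At least $m/2-O(\Lambda/\delta)$ factors have $\mu\le\omega/2$, and each is at least 3.
- There are $O(\Lambda/\delta)$ factors with $\mu\ge2\omega$, and each is at least $3/4$.
- The remaining $O(1/\delta)$ factors are each at least $T^{-C_1}/2$.

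Hence $\ln|u_{m+1}|\ge(m/2)\ln3-O(\Lambda/\delta)\ge m/4$. ∎

Frequencies near the pitch require a reflector built from the step-size errors.

**Lemma 5:** There is an absolute constant $c_1>0$ such that the following holds. For any $\omega\ge\nu/8$ and any real $u_0,u_1$, there are admissible gains on the half for which the solution of (9) satisfies
$$\max\{|u_m|,|u_{m+1}|\}\ge T^{-O(1)}e^{c_1\delta m}|u_1|.$$

*Proof:* Assume $u_1\ne0$, and put $\beta_j=\omega/\bar g_j$.

*Grouping the levels.* Consider the pairs $(j,j+1)$ with $j=2,5,8,\dots$. On their union, the nominal $B_I$ restricts to a direct sum of $2\times2$ matrices with eigenvalues $\pm\sqrt{\bar g_j\bar g_{j+1}}$. By interlacing and (S), only $O(\Lambda/\delta)$ of these pairs have $\sqrt{\bar g_j\bar g_{j+1}}>\nu$. So at least $m/4$ pairs are *good*, meaning that $\sqrt{\beta_j\beta_{j+1}}\ge1/8$.

Split the levels $2,\dots,m$ into at least $\varepsilon m/8-1$ consecutive groups, each containing at least $1/\varepsilon$ good pairs.

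*Transfer matrices.* With $g_j=\bar g_j/(1+\sigma_j)$, the vector $s_j=(u_{j+1},u_j)^\top$ satisfies $s_j=A_j(\sigma_j)s_{j-1}$, where
$$A_j(\sigma)=\begin{pmatrix}\beta_j(1+\sigma)&-1\\1&0\end{pmatrix}=A_j(0)\big(\mathrm{Id}+\sigma\beta_jJe_1e_1^\top\big),\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
We choose the $\sigma_j$ at random and follow $M=\mathbb E[s_js_j^\top]$. First take $\sigma_1=\pm\varepsilon$ with equal probability. This gives $\det M=\varepsilon^2\beta_1^2u_1^4$.

At the start of a group, write $M=\sqrt{\det M}\,FF^\top$ with $\det F=1$. Let $F_j$ be the result of applying to $F$ the nominal transfer matrices of the group that precede level $j$. Put $h_j=\sqrt{\beta_j}F_j^\top e_1$. Since $F_j^{-1}J=JF_j^\top$, the transfer matrix $A(\sigma)$ of the group satisfies
$$A(\sigma)F=A(0)FQ,\qquad Q=\prod_j\big(\mathrm{Id}+\sigma_jJh_jh_j^\top\big),$$
with later levels on the left.

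*Growth in one group.* We have $|\det(h_j,h_{j+1})|=\sqrt{\beta_j\beta_{j+1}}$, so a good pair has $|h_j|^2+|h_{j+1}|^2\ge1/4$. We can therefore choose magnitudes $|\sigma_j|\le\varepsilon$ with $\sum_j|\sigma_j||h_j|^2=1/8$.

The values of $|w^\top Jh_jh_j^\top w|$ at $w=e_1$ and at $w=(e_1+e_2)/\sqrt2$ sum to at least $|h_j|^2/2$. For one of these two unit vectors and suitable signs of the $\sigma_j$, it follows that
$$\sum_j\sigma_j\,w^\top Jh_jh_j^\top w\ge1/32.$$
The terms of $Q$ of order two and higher have total norm at most $e^{1/8}-1-1/8<1/64$. Hence $\|Q\|\ge65/64$.

Use this $\sigma$ or $\sigma=0$ on the group, with equal probability and independently of earlier choices. Since $\det Q=1$, this multiplies $\det M$ by
$$\det\frac{\mathrm{Id}+QQ^\top}2=\Big(\frac{\|Q\|+\|Q\|^{-1}}2\Big)^2,$$
which exceeds 1 by an absolute constant.

After the last group, some outcome has $|s_m|^2\ge\operatorname{tr}M\ge2\sqrt{\det M}$. Since $\varepsilon\beta_1\ge T^{-O(1)}$, the claim follows. ∎

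### D. Construction of the Trap

The *speed* of a block with pitch $\nu$ and period $P$ is $\nu/P$.

**Lemma 6:** Consider three blocks, ordered from the bottom up, with periods $P_-\le P_0\le P_+$ and pitches $\nu_-,\nu_0,\nu_+$. If $P_-=P_+$ or $\nu_+\le1/2$, then their speeds cannot all lie in one interval $[x,2x]$.

*Proof:* Suppose they do. Let $W=[a,b]$ extend from the lowest level of the lower block to the highest level of the upper block. We construct a closed solution on $W$ that violates (7).

*Step 1: choice of the oscillation.* Let $\Theta$ be the set of $\theta\in(0,\pi/(2P_0))$ for which
$$\omega:=2\sin(P_0\theta)\in[e^{-\varepsilon/2}\nu_0,\nu_0].$$
By Lemmas 1 and 3, $\Theta$ is an interval of length at least $T^{-O(1)}$. We seek a solution with

$$z(t+P_+)=e^{2iP_+\theta}z(t).\tag{10}$$

Put $k=P_+/P_-$. In the upper block, such a solution is a single mode (8) with parameter $\omega_+$. In the lower block, it is a sum of $k$ modes with parameters $\omega_l$. These parameters are
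$$\omega_+=2|\sin(P_+\theta)|,\qquad\omega_l=2\Big|\sin\frac{P_+\theta+\pi l}{k}\Big|,\quad0\le l<k.$$
We claim that $0<P_+\theta<\pi/2$ and

$$\omega_+\ge\nu_+/8,\qquad\omega_0\ge\nu_-/8,\qquad\omega_l\ge2\nu_-\quad(l\ge1).\tag{11}$$

If $k=1$, this is immediate from $\omega_+=\omega_0=\omega$. Otherwise $\nu_+\le1/2$. We use $2x/\pi\le\sin x\le x$ on $[0,\pi/2]$. This gives $0.38\,\nu_0\le P_0\theta\le\pi\nu_0/4$. Since the speeds are within a factor of 2, we get
$$P_+\theta\le\pi\nu_+/2\le\pi/4,\qquad2\sin(P_\pm\theta)\ge(4/\pi)(0.19)\,\nu_\pm\ge\nu_\pm/8.$$
For $l\ge1$, the angle $(P_+\theta+\pi l)/k$ is at distance at least $3\pi/(4k)$ from $\pi\mathbb Z$. Hence $\omega_l\ge3/k$, whereas $\nu_-\le2\nu_+/k\le1/k$. This proves (11).

For a fixed $l$ and a fixed number $\mu$, the set of $\theta\in\Theta$ with $|\omega_l-\mu|<\eta$ has measure $O(\sqrt\eta)$. There are at most $T^2$ pairs $(l,\mu)$ in which $\mu$ is a frequency of the lower half of the lower block. So, for an absolute constant $C_1$, we can fix $\theta\in\Theta$ with $|\omega_l-\mu|\ge T^{-C_1}$ for all these pairs.

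*Step 2: the reflectors.* On the upper half of the upper block, choose the gains by Lemma 5 at $\omega_+$, proceeding downward from $u_{b+1}=0$, $u_b=1$.

Keep the nominal gains on the lower half of the lower block, and solve (9) upward from $u_{a-1}=0$, $u_a=1$. By Lemma 4, $|u_{a+m}|\ge e^{m/4}$ at each $\omega_l$ with $l\ge1$, and $|u_{a+m}|\ge T^{-O(1)}$ at $\omega_0$. On the upper half of this block, choose the gains by Lemma 5 for the solution at $\omega_0$.

We may assume $c_1\le1/4$. Each of these $k+1$ solutions has modulus 1 at its end of $W$. Within its cell and within $W$, it reaches modulus at least

$$T^{-O(1)}e^{c_1\delta m}.\tag{12}$$

Keep all other gains nominal for now.

*Step 3: a Hermitian formulation.* Let $\mathcal Z$ be the space of sequences supported on $W$ that satisfy (10) and in which $z_j$ changes only at multiples of $P_j$. Since $e^{2iP_+\theta}\ne1$, the increments
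$$d=\big(\Delta z_j(t)\big)_{j\in W,\ 0<t\le P_+,\ P_j\mid t}$$
are linear coordinates on $\mathcal Z$. In these coordinates, define $(Hd)_j(t)=z_{j-1}(t)-z_{j+1}(t-1)$. Summation by parts over one period gives
$$\langle d,Hd\rangle=\sum_{j=a}^{b-1}\sum_{t=1}^{P_+}\Big(\overline{\Delta z_{j+1}(t)}\,z_j(t)+\overline{z_j(t)}\,\Delta z_{j+1}(t)\Big).$$
This is real for every $d$, so $H$ is Hermitian.

Let $G$ denote multiplication by the gains. The closed solutions in $\mathcal Z$ are exactly the kernel of $G^{-1}-H$. Put $Y=G^{1/2}(G^{-1}-H)G^{1/2}$.

*Step 4: tuning the cavity.* Let $I$ be a half of the middle block in which $\nu_0$ is crowded, and let $\Pi$ be the coordinate projection onto its levels. The eigenvectors of three frequencies in $[e^{-\varepsilon/2}\nu_0,\nu_0]$ have a nonzero combination $v$ that vanishes at both end levels of $I$. This combination satisfies $\|(\omega-B_I)v\|\le\varepsilon\omega\|v\|$.

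Extend $u_j=\sqrt{\bar g_j}\,v_j$ by zero, and form the mode (8) with $P=P_0$ and $\zeta=e^{2iP_0\theta}$. It belongs to $\mathcal Z$. Let $d$ be its vector of increments, and put $w=G^{-1/2}d$. Because $v$ vanishes at the ends of $I$, both $w$ and $Yw$ are supported on $I$. Up to factors of modulus 1, their entries are $\omega v_j$ and $((\omega-B_I)v)_j$. Hence $\|Yw\|\le\varepsilon\|w\|$.

We claim that $Y+\sigma\Pi$ is singular for some real $|\sigma|\le\varepsilon$. If $Y$ is singular, take $\sigma=0$. Otherwise the Hermitian matrix $\Pi Y^{-1}\Pi$ maps $Yw$ to $w$. It therefore has an eigenvalue $-1/\sigma$ with $0<|\sigma|\le\varepsilon$, and
$$\det(Y+\sigma\Pi)=\det Y\cdot\det(\mathrm{Id}+\sigma\Pi Y^{-1}\Pi)=0.$$
Replace the gains on $I$ by $\bar g_j/(1+\sigma)$. The resulting gains are admissible and have a nonzero closed solution $z\in\mathcal Z$.

*Step 5: the contradiction.* Normalize $z$ so that $\sup_{j,t}|z_j(t)|=1$. In the lower cell, the coefficients of its $k$ modes are discrete Fourier averages, so they have modulus at most 1. Each mode satisfies (9) on the lower block with $u_{a-1}=0$. It is therefore a multiple of the corresponding solution from Step 2. The same holds for the single mode in the upper block.

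By (12) and $k\le T$,
$$\sup_t\max\{|z_a(t)|,|z_b(t)|\}\le T^{O(1)}e^{-c_1\delta m}\le T^{O(1)-2c_1C_0}.$$
For large $C_0$, this contradicts (7). ∎

**Corollary 2:** Any interval $[x,2x]$ contains the speeds of at most eight blocks.

*Proof:* Suppose it contains nine, and number these blocks from the bottom up. By Lemma 6, no three of them share a period, so the period at least doubles every two blocks. The ninth period is then at least eight times the third. The ninth pitch is below 2, so the third pitch is below $2\cdot2/8=1/2$. The first three blocks now contradict Lemma 6. ∎

## V. Examples

We compare three designs analytically on the reference instance.

### A. Inner Loops at Every Layer

Suppose each intermediate layer has an inner loop of length at least 2. Lemma 1 gives $T\ge P_n\ge2^{L-2}$, whatever the step sizes.

### B. No Separation Between Layers

Suppose all periods equal 1, with one nominal gain for all prices and another for all budgets. For $\delta\ge1/n$, all cells are identical, so Corollary 2 allows at most eight of them. Hence $n=O(\Lambda/\delta)$, and $T\ge e^{\Omega(\delta L)}$.

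### C. Slowly Tapered Step Sizes

For $\delta\ge1/n$, the design of Theorem 2 has no inner loops, and the gains of adjacent layers differ by a factor of $1+\Theta(\sqrt{\delta/L})$. For fixed $\delta$, both preceding designs take time exponential in $L$, while this one takes $e^{\Theta(\sqrt L)}$.

The exponent comes from a balance. A taper of $e^{-s}$ per level slows the top of the hierarchy by a factor $e^{sn}$. It also limits the effect of the step-size errors at any one frequency to a factor $e^{O(\delta/s)}$, up to polynomial terms. The two exponents are comparable at $s=\sqrt{\delta/n}$.

## VI. Conclusion

With a fixed worst-case tolerance on layer-wise normalized step sizes, the best convergence time of ML-NUM on the quadratic reference instance is $e^{\Theta(\sqrt L)}$. A slow taper attains this order, and no choice of inner loops improves it.

The lower bound concerns the updates (2) and the cumulative error (4). It does not bound the asymptotic rate alone, and it does not apply to other algorithms, such as relaying the total demand to the root. We have not optimized the constant in the exponent or the dependence on $\kappa$ and $\chi$. Random step-size errors, time-varying step sizes, and nominal gains that vary within a layer of a branching tree are not covered by the lower bound.

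## Appendix

### A. Proof of Theorem 1

We may assume $T<\infty$. Lemma 1 gives $T\ge n\ge3$, which settles the case $\delta<1/n$ provided $c\le1$.

Let $\delta\ge1/n$. By Lemmas 1 and 3, all speeds lie in $[T^{-3},2)$. This range is covered by $O(\Lambda)$ intervals $[x,2x]$, so Corollary 2 shows that there are $O(\Lambda)$ blocks.

Each change of period at least doubles it, and $P_n\le T$. Thus at most $\log_2T$ cells contain no block. It follows that
$$\Big\lfloor\frac{n-2}{6m}\Big\rfloor=O(\Lambda).$$
With $C_0$ now fixed, we have $m=O(\Lambda/\delta)$. Therefore $n=O(\Lambda^2/\delta)$, that is, $\ln T\ge c\sqrt{\delta n}$. ∎

### B. Proof of Theorem 2

Put $s=\sqrt{\delta/n}$, so that $s\le\delta$ and $\delta/s=\sqrt{\delta n}\ge1$. For $C\ge3$, all admissible gains lie in $[h/\Gamma,h]$.

*1) A frequency-domain estimate.* Let $\omega\ge0$. Let $u_1,\dots,u_n$ be complex functions with $E_ju_j=u_j$, and put $u_0=u_{n+1}=0$. We claim that

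$$\|u\|\le\Gamma(\|u_1\|+\|f\|),\qquad f_j:=(\omega/g_j)u_j-E_ju_{j-1}-u_{j+1}.\tag{13}$$

Let $\beta_j=\omega/\bar g_j$. Then $\beta_{j+1}=e^s\beta_j$ and $|\omega/g_j-\beta_j|\le2\delta\beta_j$. Put $Z=\|u_1\|+\sum_j\|f_j\|$. We treat three ranges of levels in increasing order, any of which may be empty.

*Levels with $\beta_j\le2e^{-2\delta}$.* For $0\le\beta<2$, define the norm
$$\mathcal N_\beta(x,y)^2=\|x\|^2+\|y\|^2-\beta\operatorname{Re}\langle x,y\rangle.$$
Direct expansion gives the following properties:

- $\mathcal N_\beta(y,\beta y-x)=\mathcal N_\beta(x,y)$.
- $\mathcal N_\beta(E_jx,y)\le\mathcal N_\beta(x,y)$ when $E_jy=y$.
- $\mathcal N_\beta(x,y)^2\ge(1-\beta^2/4)\max\{\|x\|^2,\|y\|^2\}$.
- $\mathcal N_{\beta'}^2\le\frac{2+\beta'}{2+\beta}\,\mathcal N_\beta^2$ for $\beta\le\beta'<2$.

The first three properties imply
$$\mathcal N_{\beta_j}(u_j,u_{j+1})\le\Bigg(1+\frac{2\delta\beta_j}{\sqrt{1-\beta_j^2/4}}\Bigg)\mathcal N_{\beta_j}(u_{j-1},u_j)+\|f_j\|.$$
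By the fourth, all the changes of norm together cost a factor of at most $\sqrt2$. Moreover, in this range,
$$\sum_j\frac{\beta_j}{\sqrt{1-\beta_j^2/4}}\le\frac1s\int_0^\infty\frac{2e^{-x}\,dx}{\sqrt{1-e^{-2x}}}=\frac\pi s.$$
Hence $\|u_j\|$ and $\|u_{j+1}\|$ are at most $O(\delta^{-1/2})\,e^{2\pi\delta/s}Z$.

*Levels with $2e^{-2\delta}<\beta_j<2e^{2\delta}$.* There are at most $4\delta/s+1$ such levels. At each of them, $\|u_{j+1}\|\le2e^3\|u_j\|+\|u_{j-1}\|+Z$. Together they multiply the bound by $e^{O(\delta/s)}$.

*Levels with $\beta_j\ge2e^{2\delta}$.* Here $2e^\delta\|u_j\|\le\|u_{j-1}\|+\|u_{j+1}\|+Z$. If $\max_j\|u_j\|$ is attained in this range, it is at most $Z/(2\delta)$.

Combining the three ranges gives $\|u\|\le n^{O(1)}e^{O(\sqrt{\delta n})}Z$, with constants independent of $h$. This proves (13) for large $C$.

*2) An energy inequality.* Write one tick as
$$\xi_j^+=\xi_j+g_j\big(E_j\xi_{j-1}^+-\xi_{j+1}-q_j\big),\qquad\xi_0^+=-\varphi(\xi_1),$$
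where $q_j$ is the correction made by the projection. Define
$$V(\xi)=\sum_{j=1}^n\langle\xi_j,\xi_j/g_j\rangle-\sum_{j=1}^{n-1}\langle\xi_j,\xi_{j+1}\rangle.$$
The bounds on the gains give

$$\frac{\|\xi\|^2}{2h}\le V(\xi)\le\frac{2\Gamma}h\|\xi\|^2.\tag{14}$$

Take the inner product of the $j$th update with $(\xi_j^++\xi_j)/g_j$, and sum over $j$. The result is
$$V(\xi)-V(\xi^+)=\langle\xi_1^++\xi_1,\varphi(\xi_1)\rangle+\sum_j\langle\xi_j^++\xi_j,q_j\rangle.$$

We bound both terms pointwise. Since $\varphi^2\le\varphi\xi_1$,
$$(\xi_1^++\xi_1)\varphi\ge\xi_1^2/\kappa-(\xi_1^+-\xi_1)^2/4.$$
Also, $\|\xi_1^+-\xi_1\|^2\le2h^2\|\xi\|^2$.

Every gradient in (3) has modulus at most $2\chi r$. Hence $|q_j|\le2\chi r$ and $|\xi_j^+-\xi_j|\le2h\chi r\le r$. Wherever $q_j\ne0$, the value $\xi_j^+$ is an endpoint of its interval, has the sign of $q_j$, and has modulus at least $r$. Thus $(\xi_j^++\xi_j)q_j\ge r|q_j|\ge q_j^2/(2\chi)$.

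Writing $V_t=V(\xi(t))$, we conclude that

$$\mathcal D_t:=\frac{\|\xi_1(t)\|^2}\kappa+\frac{\|q(t)\|^2}{2\chi}\le V_t-V_{t+1}+\frac{h^2}2\|\xi(t)\|^2.\tag{15}$$

*3) Summation over time.* Fix $t_1\ge1$, and replace the trajectory by zero outside $[0,t_1]$. Define
$$F_j(t)=\frac{\xi_j(t+1)-\xi_j(t)}{g_j}-E_j\xi_{j-1}(t+1)+\xi_{j+1}(t),$$
omitting the level-0 term. For $0\le t<t_1$, we have $\|F(t)\|^2\le2\|\xi_1(t)\|^2+2\|q(t)\|^2$. The only other nonzero values satisfy
$$\|F(-1)\|\le\frac{2\Gamma}h\|\xi(0)\|,\qquad\|F(t_1)\|\le\frac{2\Gamma}h\|\xi(t_1)\|.$$

For $|\zeta|=1$, choose $\rho$ with $\zeta=-\rho^2$ and $\omega=\rho+\rho^{-1}\ge0$. Write $\sum_t\zeta^{-t}\xi_j(t)=\rho^ju_j$. Then $\sum_t\zeta^{-t}F_j(t)=-\rho^{j+1}f_j$, with $f$ as in (13).

Let $S=\sum_{t=0}^{t_1}\|\xi(t)\|^2$. Parseval's identity and (13), followed by (14) and (15), give
$$\begin{aligned}S&\le2\Gamma^2\Big(4K\sum_{t<t_1}\mathcal D_t+\frac{5\Gamma^2}{h^2}\big(\|\xi(0)\|^2+\|\xi(t_1)\|^2\big)\Big)\\&\le\frac{20\Gamma^4}h\Big(\sum_{t<t_1}\mathcal D_t+V_{t_1}+V_0\Big)\le\frac{40\Gamma^4}hV_0+10\Gamma^4hS.\end{aligned}$$
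Since $10\Gamma^4h\le1/2$, we obtain $S\le\tau\|\xi(0)\|^2$ with
$$\tau=160\,\Gamma^5/h^2=K^2n^{O(1)}e^{O(\sqrt{\delta n})}.$$

Let $t_1\to\infty$, and apply this bound from every starting tick. The tails $S_t=\sum_{t'\ge t}\|\xi(t')\|^2$ then satisfy $S_t\le\tau(S_t-S_{t+1})$. Therefore
$$\|\xi(t)\|^2\le S_t\le(1-1/\tau)^tS_0\le\tau(1-1/\tau)^t\|\xi(0)\|^2.\qquad∎$$
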